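# Sharp Mixing Times for Decayed MCMC Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Decayed MCMC approximates the belief state of a partially observable Markov process by Gibbs sampling its trajectory, visiting the $k$th most recent state with probability proportional to $k^{-(1+\delta)}$. Marthi, Pasula, Russell and Peres proved, for discrete models, that the number of steps needed to reach error $\epsilon$ is bounded independently of the history length. This paper determines that number. If the smallest and largest values of the transition density have ratio $\sigma$, the worst case over all state spaces, sensor models and histories is $\sigma^{-(3+\delta)}\log^{2+\delta}(1/\epsilon)$, up to powers of $\log(1/\sigma)$. The same optimal dependence on $\epsilon$ holds under the original hypothesis, with an explicit polynomial constant, and for a class of ergodic models that violate that hypothesis. We also find the best rate attainable by any decay function. The upper bounds follow by controlling the flow of relative entropy from the past to the present.

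## 1 Introduction

Suppose that a Markov process $X_t$ is seen only through noisy observations $Y_t$. The filtering problem is to compute the *belief state* $P(X_T|y_{1:T})$. An online method must do this at a cost that stays bounded as $T$ grows.

*Decayed MCMC* [Marthi *et al.*, 2002] runs a Gibbs sampler on the whole trajectory and chooses recent timeslices more often than old ones. Its cost is measured by the *marginal mixing time* $\tau_m(\epsilon)$, the number of steps after which the sampled $X_T$ is within $\epsilon$ of the belief state. The main theorem of Marthi *et al.* (their Theorem 6) concerns discrete models with mixing parameter $\eta<1$. It says that an inverse polynomial decay with exponent $1+\delta$ makes $\tau_m(\epsilon)$ bounded in $T$.

That theorem states no rate. Tracing its proof gives $O((\log(1/\epsilon)\log\log(1/\epsilon))^{2+\delta})$, with a constant whose dependence on the model is unspecified. No lower bound is given, and continuous state spaces are left open.

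Our main contribution is a bound, valid on general state spaces, that is sharp in the accuracy and in the forgetting rate of the process. If the transition density has min-to-max ratio $\sigma$, the worst-case marginal mixing time is

$$\sigma^{-(3+\delta)}\log^{2+\delta}(1/\epsilon)$$

up to powers of $\log(1/\sigma)$. Under the weaker hypothesis $\eta<1$, we prove the upper bound $(1-\eta)^{-3(3+\delta)/2}\log^{2+\delta}(1/\epsilon)$, up to logarithms of the model parameters. The rate $\log^{2+\delta}(1/\epsilon)$ also extends to models, such as a target moving at bounded speed, for which $\eta<1$ fails.

Section 2 reviews earlier work, and Section 3 describes the models and summarizes the results. Section 4 proves the upper bounds, with Theorem 2 as the main result. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Earlier convergence results

Marthi *et al.* couple decayed MCMC to a sampler confined to a window, chosen so wide that no disagreement has time to cross it. We know of no sharper analysis of their algorithm. For samplers that sweep the entire trajectory, rates independent of $T$ are known under a Dobrushin condition [Wang and Wu, 2014] and for block updates in strongly mixing models [Singh *et al.*, 2017]. Each such sweep costs order $T$.

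The posterior is a one-dimensional spin system, and such systems relax at a rate independent of their length [Holley and Stroock, 1989; Zegarlinski, 1990]. We need the related property of *approximate tensorization of entropy* [Caputo *et al.*, 2015], with the right dependence on the model. Rewriting a configuration from left to right, as in Berger *et al.* [2005], loses a factor of the length. Splitting recursively at separators, as in Chen [2023], loses a factor at every level. We use both ideas, and a new estimate (Lemma 3) avoids these losses. To pass to arbitrarily long chains we use the recursion of Cesi [2001] and Dai Pra *et al.* [2002].

Bounding the entropy that enters a region by the entropy dissipated at its boundary is an idea of Holley and Stroock [1977]. Weighted sums of local entropies were used by Fritz [1990]. Lacker and Zhou [2025] use a hierarchy of marginal entropies to study Langevin Monte Carlo. Section 4.4 adapts this approach to Gibbs updates with unequal rates.

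## 3 Decayed MCMC

### 3.1 The sampler

The state space is a standard Borel space with a $\sigma$-finite reference measure, and $q(x,x')$ is the transition density. Fix evidence $y_{1:T}$ of positive finite likelihood. We count time backwards: *site* $k$ is timeslice $T+1-k$, and $Z_k$ is its state. The posterior has density

$$\pi(z)\propto\prod_{k=1}^T\phi_k(z_k)\prod_{k=1}^{T-1}q(z_{k+1},z_k).$$

Here $\phi_k$ is the likelihood of the observation at site $k$, and $\phi_T$ also includes the prior density of $X_1$. Marginals are written $\pi_k$ and $\pi_{1:k}$, so the belief state is $\pi_1$.

When $Z_{k-1}=a$ and $Z_{k+1}=b$, the Gibbs update $E_k$ redraws $Z_k$ from

$$p_k(z|a,b)=q(z,a)\,\phi_k(z)\,q(b,z)/N_k(a,b),$$

where $N_k$ is the normalizer. Factors and conditions referring to nonexistent sites are always dropped.

A *decay function* $g$ is a probability distribution on the sites, and the sampler has kernel $K=\sum_kg(k)E_k$. Let $\Delta_m^s$ be the total variation distance between $\pi_1$ and the law of $Z_1$ after $s$ steps, maximized over starting trajectories. It is nonincreasing in $s$. Put $\tau_m(\epsilon)=\min\{s:\Delta_m^s<\epsilon\}$.

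### 3.2 Three classes of models

Ergodicity of the process is not enough for convergence. If $X_t=(\xi_{t-1},\xi_t)$ for independent fair bits $\xi_t$, every interior site is determined by its neighbours, so the sampler never changes $\xi_{T-1}$. We therefore assume one of the following conditions.

**(A1) Overlap**: All $N_k(a,b)$ are positive and finite, and there are $\theta>0$ and $B<\infty$ such that, for all $k,a,b,a',b'$,

$$\|p_k(\cdot|a,b)-p_k(\cdot|a',b')\|\le1-\theta,\qquad p_k(\cdot|a,b)\le B\pi_k.$$

Put $\Lambda=1+\log(B/\theta^4)$. The first inequality is the hypothesis of Marthi *et al.*, with $\theta=1-\eta$. (Their $\eta$ concerns interior sites, but the conditionals at the ends are mixtures of interior ones.) For discrete models the second inequality is automatic. Section 4.3 shows that $\Lambda=O(\log(e/p_*))$, where $p_*$ is the least nonzero entry in the model's probability tables.

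**(A2) Strong mixing**: $\inf q\ge\sigma\sup q$ for some $\sigma>0$. The sensor model is arbitrary. Each $p_k(\cdot|a,b)$ is then within a factor $\sigma^{-2}$ of the normalized $\phi_k$, so (A1) holds with $\theta=\sigma^2$ and $B=\sigma^{-4}$.

**(A3) Local connectivity**: The state space is finite, some power $q^r$ of the transition matrix is positive, and the prior and sensor probabilities are bounded away from zero. Call a trajectory *feasible* if it has positive probability. There is a $d$, independent of $T$, with the following property. Any two feasible trajectories that differ only in an interval of at most $2r-1$ sites are joined, through feasible trajectories, by single-site changes within distance $d$ of that interval. The sampler starts from a feasible trajectory.

For example, a lazy nearest-neighbour walk on $\{1,\dots,n\}$ violates (A1) when $n\ge4$, but it is locally connected with $d=0$. To see this, repeatedly lower by one the highest entry at which one trajectory exceeds the other. This takes both trajectories to their pointwise minimum.

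### 3.3 The decay function

In this summary we omit constants, and powers of $\Lambda$ or $\log(e/\sigma)$. The omitted factors do not depend on $\epsilon$ or $T$.

**Inverse polynomial decay**, $g(k)\propto k^{-(1+\delta)}$:
The mixing time is $O(\log^{2+\delta}(1/\epsilon))$ in all three classes, and this order cannot be improved. Under (A2) the worst-case coefficient is $\sigma^{-(3+\delta)}$. Under (A1) it lies between $\theta^{-(4+\delta)}$ and $\theta^{-3(3+\delta)/2}$.

**Other fixed decays**:
Every nonincreasing summable decay with $g(k)=e^{-o(k)}$ has a mixing time bounded in $T$. No fixed summable decay achieves $O(\log^2(1/\epsilon))$ for all models.

**Tuned decays**:
If $g$ may depend on $\epsilon$ and on the model, the optimal worst-case mixing time is $\theta^{-4}\log^2(1/\epsilon)$ under (A1) and $\sigma^{-3}\log^2(1/\epsilon)$ under (A2). A uniform window attains both.

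## 4 A sharp mixing time bound

We first show that single-site updates dissipate entropy quickly. We then show that little entropy can arrive from the distant past.

### 4.1 Notation and two entropy inequalities

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. A subscript $\delta$ allows dependence on $\delta$.

For a probability measure $\nu$ on a product space, $E_A$ denotes conditional expectation given the sites outside $A$. For $f\ge0$ let $\operatorname{Ent}f=E[f\log f]-Ef\log Ef$, which we assume finite. Define

$$\operatorname{Ent}_Af=\operatorname{Ent}f-\operatorname{Ent}(E_Af),\qquad\operatorname{Var}_AF=E(F-E_AF)^2.$$

For a density $f$, $\operatorname{Ent}_Af$ is the relative entropy of $f\nu$ with respect to $(E_Af)\nu$. Besides the data processing and Pinsker inequalities, we use two standard facts. First, $\operatorname{Var}_A\sqrt f\le\operatorname{Ent}_Af$. Second, if $Z_A$ and $Z_{A'}$ are conditionally independent given the other sites, then $\operatorname{Ent}_{A\cup A'}\le\operatorname{Ent}_A+\operatorname{Ent}_{A'}$, and likewise for variance.

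The next lemma is essentially due to Cesi [2001] and Dai Pra *et al.* [2002].

**Lemma 1** *Suppose the density of $(U,V)$ with respect to the product of its marginals is within $\zeta$ of 1. Then*

$$\operatorname{Ent}E[f|U]+\operatorname{Ent}E[f|V]\le(1+2\zeta)\operatorname{Ent}f.$$

**Proof:** Assume $Ef=1$, and call the two conditional expectations $f_1,f_2$. By Jensen's inequality,

$$\operatorname{Ent}f_1+\operatorname{Ent}f_2-\operatorname{Ent}f=E[f\log(f_1f_2/f)]\le\log E[f_1f_2]\le E[(f_1-1)(f_2-1)].$$

The last term is at most $\zeta\|f_1-1\|_1\|f_2-1\|_1$, which is at most $2\zeta\operatorname{Ent}f$ by Pinsker's inequality. ■

**Lemma 2** *Suppose every conditional law of $Z_v$ given the other sites is at most $M\nu_v$. Then*

$$\operatorname{Ent}E[f|Z_v]\le2\operatorname{Ent}_vf+C\log(eM)\operatorname{Var}\sqrt f.$$

**Proof:** Assume $Ef=1$. Let $u=E[f|Z_v]$ and $w=E[E_vf|Z_v]$, so that $w\le M$. Pointwise,

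$$u\log u-u+1\le2\big(u\log(u/w)-u+w\big)+C\log(eM)(\sqrt u-1)^2.$$

Indeed, both terms on the right are nonnegative. The first suffices when $u\ge e^2M^2$, and the second suffices otherwise. By data processing, the first has expectation at most $2\operatorname{Ent}_vf$. Finally, $E(\sqrt u-1)^2\le2(1-E\sqrt f)\le2\operatorname{Var}\sqrt f$. ■

### 4.2 Chains with bounded cross-ratio

Call a probability measure $\nu$ on $n$ sites a *$\kappa$-chain* if its density with respect to some product measure is proportional to $\prod_j\psi_j(z_j,z_{j+1})$, where $0<\psi_j<\infty$ and

$$\psi_j(a,b)\psi_j(a',b')\ge\kappa\,\psi_j(a,b')\psi_j(a',b)\quad\text{for all }a,a',b,b'.$$

The reversal of a $\kappa$-chain is a $\kappa$-chain. Conditioning on some sites leaves independent $\kappa$-chains on the remaining intervals. The conditional laws of one site given the rest are within a factor $\kappa^{-2}$ of each other, and hence of its marginal.

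The transition kernel $P_j(a,db)$ from site $j$ to site $j+1$ is proportional to $\psi_j(a,b)$ times a measure not depending on $a$. So, for every finite measure $m$ and every state $a$,

$$h\le\frac{d(mP_j)}{dP_j(a,\cdot)}\le\frac h\kappa,\tag{1}$$

where $h$ is the essential infimum of this density.

Taking $m=\delta_{a'}$ gives $h\le1$, and so $P_j(a',\cdot)\le\kappa^{-1}P_j(a,\cdot)$. It also shows that these two laws share mass at least $\max(h,\kappa/h)\ge\sqrt\kappa$. Thus $P_j$ contracts total variation by a factor $1-\sqrt\kappa$.

For $u<v$, apply the contraction $v-u-1$ times and the density bound once. The density of $(Z_u,Z_v)$ with respect to the product of its marginals is then within

$$\zeta=\kappa^{-1}(1-\sqrt\kappa)^{v-u-1}\tag{2}$$

of 1. By the Markov property, the same holds for $(Z_{1:u},Z_{v:n})$.

The key estimate compares two conditional laws of $\nu$ by moving a seam between them along the chain. By (1), the seam is expensive only where $h$ is large. At such a place mass $h$ can be left behind, so the total cost does not depend on the length.

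**Lemma 3 (Sweeping Lemma)** *In a $\kappa$-chain of any length, every site $v$ and every $F\in L^2$ satisfy*

$$\operatorname{Var}E[F|Z_v]\le\frac6\kappa\sum_j\operatorname{Var}_jF.$$

**Proof:** Let $\nu^a$ be $\nu$ conditioned on $Z_v=a$, and let $F_j=F-E_jF$. Fix states $a,a'$. Draw the sites below $v$ from $\nu^a$ and, independently, those above $v$ from $\nu^{a'}$. Let $\bar F$ be the resulting mean of $E_vF$, a function that does not depend on $z_v$.

Along a trajectory $z$ with $z_v=a$, we define finite measures $m_j$ recursively, starting from $m_{v+1}=P_v(a',\cdot)$. For $v<j\le n$, consider the density of $m_j$ with respect to $P_{j-1}(z_{j-1},\cdot)$. Let $U_j$ be its value at $z_j$, and let $h_j$ be its essential infimum. Put

$$m_{j+1}=\big(m_j-h_jP_{j-1}(z_{j-1},\cdot)\big)P_j\quad(j<n),\qquad U_{n+1}=1-\sum_{j=v+1}^nh_j.$$

Both $h_j$ and $m_{j+1}$ depend only on $z_v,\dots,z_{j-1}$. The measure $m_j$ is nonnegative with mass $1-\sum_{v<i<j}h_i$, and $0\le U_{n+1}\le1$.

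For $j\le n$, (1) gives $U_j\le h_j/\kappa$, and the mean of $U_j$ given the sites below $j$ is at most 1. Hence

$$\sum_{j=v+1}^{n+1}\nu^a(U_j^2)\le\nu^a\Big(\kappa^{-1}\sum_jh_j+U_{n+1}\Big)\le\kappa^{-1}.\tag{3}$$

Let $J_j=U_j-h_j-U_{j+1}$. We claim that $E_jJ_j=0$. For $j<n$, the law of $Z_j$ given the other sites is proportional to $P_{j-1}(z_{j-1},dz_j)$ times the density of $P_j(z_j,\cdot)$ at $z_{j+1}$. So $E_j(U_j-h_j)$ and $E_jU_{j+1}$ both equal the density of $m_{j+1}$ with respect to $P_{j-1}P_j(z_{j-1},\cdot)$, evaluated at $z_{j+1}$. For $j=n$, both equal $U_{n+1}$.

Now $\sum_jJ_j=U_{v+1}-1$ and $\bar F=\nu^a(U_{v+1}E_vF)$. Therefore

$$\bar F-\nu^a(F)=\sum_{j>v}\nu^a(J_jF_j)-\nu^a(U_{v+1}F_v).$$

Since $J_j^2\le U_j^2+U_{j+1}^2$, Cauchy–Schwarz and (3) give

$$(\bar F-\nu^a(F))^2\le\frac3\kappa\sum_{j\ge v}\nu^a(F_j^2).$$

The same argument for the reversed chain gives $(\bar F-\nu^{a'}(F))^2\le\frac3\kappa\sum_{j\le v}\nu^{a'}(F_j^2)$. The sum of these two bounds dominates $\frac12(\nu^a(F)-\nu^{a'}(F))^2$. Averaging over independent $a,a'\sim\nu_v$ proves the lemma. ■

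**Theorem 1** *Every $\kappa$-chain satisfies $\operatorname{Ent}f\le C\kappa^{-1}\log^3(e/\kappa)\sum_j\operatorname{Ent}_jf$.*

**Proof:** Let $\alpha(n)$ be the best constant in $\operatorname{Ent}f\le\alpha(n)\sum_j\operatorname{Ent}_jf$ over $\kappa$-chains with at most $n$ sites. Let $\alpha'(n)$ be its analogue for variance.

Given the middle site $v$, the two halves are independent. Decomposing the variance at $v$ and using Lemma 3 gives $\alpha'(n)\le\alpha'(\lfloor n/2\rfloor)+6/\kappa$. Thus $\alpha'(n)\le6\kappa^{-1}\log_2(2n)$.

Decomposing the entropy at $v$ and using Lemma 2 with $M=\kappa^{-2}$ gives

$$\alpha(n)\le\alpha(\lfloor n/2\rfloor)+2+C\log(e/\kappa)\,\alpha'(n).$$

Hence $\alpha(n)\le C\kappa^{-1}\log(e/\kappa)\log^2(2n)$. This proves the theorem for $n\le C\kappa^{-2}$.

For longer chains, let $u_i=\lceil n/3\rceil+i\lfloor\sqrt n\rfloor$ for $0\le i\le\lfloor\sqrt n/4\rfloor$. By (2), Lemma 1 applies to $Z_{1:u_{i-1}}$ and $Z_{u_i:n}$ with $\zeta\le\sqrt n\exp(-n^{-1/4}(\sqrt n-2))\le n^{-1/2}$. It gives

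$$(1-2\zeta)\operatorname{Ent}f\le\operatorname{Ent}_{[1,u_i)}f+\operatorname{Ent}_{(u_{i-1},n]}f.$$

Both intervals have at most $2n/3$ sites, and each site lies in both for at most one $i$. Averaging over $i\ge1$ yields $\alpha(n)\le(1+C/\sqrt n)\,\alpha(\lfloor2n/3\rfloor)$. On iterating, the product of these factors stays bounded. ■

### 4.3 Three estimates for the posterior

Under (A2), $\pi$ is a $\sigma^2$-chain. Under (A1) the transition density may vanish, but we recover a $\kappa$-chain by skipping alternate sites.

**Lemma 4** *Assume (A1).*

1. *Under $\pi$, the sites of either parity form a $\theta^2$-chain.*
2. *The law $p_k(\cdot|a,b)$ is at most $B\theta^{-4}$ times the posterior law of $Z_k$ given any one of the following: $Z_{k-1}=a$; $Z_{k+1}=b$; arbitrary values of $(Z_{k-2},Z_{k+2})$.*

**Proof:** Fix an interior site $k$ and drop the subscript. By the definition of $p$,

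$$p(z|a,b)\,p(z|a',b')\,N(a,b)N(a',b')=p(z|a,b')\,p(z|a',b)\,N(a,b')N(a',b).\tag{4}$$

Take square roots and integrate over $z$. Any two of these conditionals $p,p'$ satisfy $\theta\le\int\min(p,p')\le\int\sqrt{pp'}\le1$. Hence $N(a,b)N(a',b')\ge\theta^2N(a,b')N(a',b)$. Integrating out alternate sites leaves the interactions $N_k$, which proves part 1.

It follows from (4) that $p(z|a,b)\,p(z|a',b')\le\theta^{-2}B\,\pi_k(z)\,p(z|a',b)$. Average $(a',b')$ over the posterior law of $(Z_{k-1},Z_{k+1})$ and cancel $\pi_k(z)$ to get

$$p(z|a,b)\le\theta^{-2}B\int p(z|a',b)\,\pi_{k-1}(da').$$

By part 1 and (1), $\pi_{k-1}\le\theta^{-2}\pi(Z_{k-1}\in\cdot\,|Z_{k+1}=b)$. This proves the bound given $Z_{k+1}=b$, and the bound given $Z_{k-1}=a$ is symmetric. At the end sites both are immediate. Lastly, the law of $Z_k$ given $Z_{k\pm2}$ is a single-site conditional of a $\theta^2$-chain, so it is at least $\theta^4\pi_k$. ■

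Part 1 does not use $B$, so it lets us bound $B$ for discrete models with $\eta<1$. If $\phi_k(z)>0$, then $\pi(Z_k=z|Z_{k\pm2})$ is positive, because $N_{k\pm1}>0$. It is then at least $p_*^8$, so $\pi_k(z)\ge\theta^4p_*^8$. Also $1-\eta\ge p_*^4$, since any two conditionals share a point. Thus $\Lambda\le C\log(e/p_*)$, as stated in Section 3.2.

For a law $\mu$ on trajectories, let $H_k=H_k(\mu)$ be the relative entropy of $\mu_{1:k}$ with respect to $\pi_{1:k}$. Set $H_k=0$ for $k\le0$, and read $1{:}k$ as $1{:}T$ for $k>T$. When $H_k<\infty$, let $f_k=d\mu_{1:k}/d\pi_{1:k}$ and define

$$e_{j,k}=\operatorname{Ent}_jf_k=H_k(\mu)-H_k(\mu E_j)\quad(j<k),\qquad D_k=\sum_{j<k}e_{j,k},$$

with $e_{j,k}=0$ for $j>T$. By data processing, $H_k$ and $e_{j,k}$ are nondecreasing in $k$.

**Lemma 5** *Under each of (A1)–(A3) there are $\alpha,\Lambda\ge1$ and a positive integer $L$ such that:*

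1. *$\alpha D_k\ge H_{k-L}-H_k/10$ whenever $H_k<\infty$.*
2. *$p_k(\cdot|a,b)\le e^{\Lambda-1}\pi(Z_k\in\cdot\,|Z_{k-1}=a)$ for $\pi$-almost every $(a,b)$.*
3. *If $\mu$ results from a starting trajectory and a fixed sequence of updates that includes all sites up to $k$, then $H_k\le2k\Lambda$.*

*Under (A1), $\Lambda$ is as in Section 3.2, $\alpha\le C\theta^{-3}\Lambda^4$ and $L\le C\Lambda/\theta$. Under (A2), $\Lambda\le C\log(e/\sigma)$, $\alpha\le C\sigma^{-2}\log^3(e/\sigma)$ and $L\le C\sigma^{-1}\log(e/\sigma)$. Under (A3), all three depend only on the model.*

**Proof:** We treat (A1) and (A2) first. Part 2 is contained in Lemma 4.

*Part 3.* At its last update, site $j$ is drawn from a law that is at most $B\pi_j$, whatever happened before. Taking the sites in the order of their last updates gives $\mu_{1:k}\le B^k\bigotimes_{j\le k}\pi_j$.

With respect to the same product measure, $\pi_{1:k}$ has density $\prod_{j<k}\Gamma_j$, where $\Gamma_j=d\pi_{j:j+1}/d(\pi_j\otimes\pi_{j+1})$. Apply part 2 of Lemma 4 to whichever of $j$ and $j+1$ was updated last. It shows that $\Gamma_j>0$ almost surely under $\mu$ and that $\mu(1/\Gamma_j)\le e^{\Lambda-1}$. By Jensen's inequality, $H_k\le k\log B+k(\Lambda-1)\le2k\Lambda$.

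*Part 1.* It is enough to prove

$$\operatorname{Ent}_{[1,k)}f\le\alpha\sum_{j<k}\operatorname{Ent}_jf.\tag{5}$$

Indeed, for $k>T$ the left side at $f=f_k$ is $H_T$, and for $k\le L$ part 1 is trivial. Otherwise apply Lemma 1 to $Z_{1:k-L}$ and $Z_{k:T}$. By (2), used for $\pi$ under (A2) and for a parity chain under (A1), an even $L$ of the stated size makes $\zeta\le1/20$. Then

$$\operatorname{Ent}_{[1,k)}f_k=H_k-\operatorname{Ent}E[f_k|Z_{k:T}]\ge H_{k-L}-H_k/10.$$

We prove (5) conditionally on any value of $Z_{k:T}$. Under (A2) it is Theorem 1.

Under (A1), let $S$ be the set of sites below $k$ with the parity of $k$. Let $\bar f$ be obtained from $f$ by averaging out the other sites below $k$, and let $A_j=\{j-1,j,j+1\}$. The averaged sites are conditionally independent, and Theorem 1 applies to $Z_S$. Hence

$$\operatorname{Ent}_{[1,k)}f\le\sum_{j<k,\,j\notin S}\operatorname{Ent}_jf+C\theta^{-2}\Lambda^3\sum_{j\in S}\operatorname{Ent}_{A_j}\bar f.\tag{6}$$

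The averaging commutes with $E_{A_j}$, because each averaged site is either inside $A_j$ or not adjacent to it. So $\operatorname{Ent}_{A_j}\bar f\le\operatorname{Ent}_{A_j}f$ by data processing.

Now condition on the sites outside $A_j$, and consider the projections $Q=E_j$ and $Q'=E_{\{j-1,j+1\}}$. On functions of $Z_j$, the operator $Q'Q$ is self-adjoint and contracts oscillation by a factor $1-\theta$. By the spectral theorem, its norm on such functions of mean zero is at most $1-\theta$. On all mean-zero functions we therefore have $\|Q+Q'\|\le1+\|QQ'\|\le1+\sqrt{1-\theta}$. This gives

$$\operatorname{Var}_{A_j}F\le\frac2\theta\sum_{i\in A_j}\operatorname{Var}_iF.$$

Decompose the entropy at $Z_j$ and apply Lemma 2, with $M=B\theta^{-4}$ from Lemma 4. We obtain $\operatorname{Ent}_{A_j}f\le C\Lambda\theta^{-1}\sum_{i\in A_j}\operatorname{Ent}_if$. Substituting in (6) proves (5).

*The case (A3).* Here constants may depend on the model. Given the outside of an interval of bounded length, its feasible fillings have comparable probabilities. Since $q^r>0$, each residue class of sites modulo $r$ forms a $\kappa$-chain with $\kappa\ge c$. For the same reason, any allowed value of $(Z_k,Z_{k+1})$ is compatible with all values of $Z_{k-r}$ and $Z_{k+1+r}$, so it has posterior probability at least $c$. This gives part 2. It also gives $\pi_{1:k}(z)\ge c^k$ for feasible $z$, and hence part 3.

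For part 1, let $v=k-d$ if $k\le T$, and $v=T+1$ otherwise. Repeat the argument for (6), with $S$ the sites below $v$ that are congruent to $v$ modulo $r$. It bounds $\operatorname{Ent}_{[1,v)}f$ by $C\sum_A\operatorname{Ent}_Af$, summed over intervals $A\subset[1,v)$ of at most $2r-1$ sites.

Let $A^+\subset[1,k)$ be the set of sites within distance $d$ of $A$. Partition the feasible trajectories into classes connected by single-site changes in $A^+$. By (A3), resampling $A$ stays within a class, so $\operatorname{Ent}_Af$ is at most the mean entropy of $f$ within classes. Each class is connected and has boundedly many elements, of comparable probability. Within it, therefore,

$$\operatorname{Ent}f\le C\operatorname{Var}\sqrt f\le C\sum_{j\in A^+}\operatorname{Var}_j\sqrt f.$$

Thus $\operatorname{Ent}_{[1,v)}f_k\le\alpha D_k$. Lemma 1 completes the proof as before, with $L-d$ a large multiple of $r$. ■

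### 4.4 The flow of entropy

Updating a site below $k$ lowers $H_k$, and updating a site above $k$ leaves it unchanged. Only an update at $k$ can raise it.

**Lemma 6** *If $k\le T$, $H_{k+1}(\mu)<\infty$ and $0<\lambda\le1/(2\Lambda)$, then*

$$H_k(\mu E_k)-H_k(\mu)\le\frac2\lambda\,e_{k,k+1}+2\lambda\Lambda\,(H_k-H_{k-1}).$$

**Proof:** All integrals are against $\mu_{1:k-1}(dz_{1:k-1})\,\pi(dz_k|z_{k-1})$. Let $u$ and $w$ be the densities of $\mu_{1:k}$ and $(\mu E_k)_{1:k}$. Put $I=\int u\log u$ and $I'=\int w\log w$. By the chain rule, $I=H_k-H_{k-1}$, and the quantity to be bounded is $I'-I$. By data processing, $0\le\int u\log(u/w)\le e_{k,k+1}$.

On the set where $w>0$, let $\xi=-\log w$. Then $I'-I\le\int(u-w)\xi$. The variational formula for relative entropy gives $\lambda\int u\xi\le e_{k,k+1}+\log\int we^{\lambda\xi}$. Using $\log x\le x-1$,

$$\lambda(I'-I)\le e_{k,k+1}+\int w\,(e^{\lambda\xi}-1-\lambda\xi).$$

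By Lemma 5, $\xi\ge1-\Lambda$. On this range,

$$e^{\lambda\xi}-1-\lambda\xi\le\lambda^2\Lambda\,(e^\xi-1-\xi).$$

For $\xi\ge0$ this follows from the power series. For $\xi<0$, the left side is at most $\lambda^2\xi^2/2$, while $e^\xi-1-\xi\ge\xi^2/(2+|\xi|)$.

Since $\int w(e^\xi-1-\xi)\le I'$, we get $I'-I\le e_{k,k+1}/\lambda+\lambda\Lambda I'$. Write $I'=I+(I'-I)$ on the right and use $\lambda\Lambda\le1/2$. ■

Define the length scale $\ell=\max(L,\,16\Lambda,\,16\sqrt{\alpha\Lambda})$. By Lemma 5,

$$\ell\le C\theta^{-3/2}\Lambda^{5/2}\ \text{ under (A1)},\qquad\ell\le C\sigma^{-1}\log^2(e/\sigma)\ \text{ under (A2)}.$$

Under (A3), $\ell$ depends only on the model.

**Theorem 2 (Main Theorem)** *Assume (A1), (A2) or (A3). Let $g(1)\ge g(2)\ge\cdots>0$ with $\sum_{k\le T}g(k)=1$. For every integer $W\ge1$, with $\gamma=g(W+1)$,*

$$\Delta_m^s\le\frac{C\ell^3}\gamma\Big(e^{-W/(4\ell)}+e^{-\gamma s/\ell^2}\Big).\tag{7}$$

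*In particular, for the decay $g(k)\propto k^{-(1+\delta)}$ with $\delta>0$, for every $T$ and every $\epsilon\in(0,1)$,*

$$\tau_m(\epsilon)\le C_\delta\,\ell^{3+\delta}\log^{2+\delta}(\ell/\epsilon).$$

**Proof:** There are at most $1/\gamma$ sites with index at most $W+1$. So the first $\lceil s/2\rceil$ steps update all of them, except with probability at most $\gamma^{-1}e^{-\gamma s/2}$. Condition on a sequence of site choices that does so. By Lemma 5 and convexity, from then on the law $\mu$ of the sampler satisfies $H_k\le2k\Lambda$ for all $k\le W+1$.

Relative entropy is convex, and $g(j)\ge g(k)$ for $j<k$. Lemma 6 with $\lambda=8/\ell$ therefore gives, for $k\le W$,

$$\frac{H_k(\mu K)-H_k(\mu)}{g(k)}\le-D_k+\frac\ell4\,e_{k,k+1}+\frac{16\Lambda}\ell(H_k-H_{k-1}).\tag{8}$$

This includes $k>T$, where the last two terms vanish. The right side does not involve $g$, which suggests dividing each $H_k$ by $g(k)$. Let $\omega_k=e^{-k/\ell}$ and, with sums over $1\le k\le W$, define

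$$\Phi=\sum_k\frac{\omega_kH_k}{g(k)},\qquad\bar H=\sum_k\omega_kH_k,\qquad\bar D=\sum_k\omega_kD_k,\qquad R=\Lambda W^2\omega_W.$$

We need three inequalities. In each, the boundary terms are bounded using $H_k\le4W\Lambda$ and $e_{k,k+1}\le4W\Lambda$. Summation by parts gives

$$\sum_k\omega_k(H_k-H_{k-1})\le\bar H/\ell+4R.$$

Next, $D_k\ge\sum_{j<k}e_{j,j+1}$ and $\sum_{k=j+1}^W\omega_k\ge\frac\ell2(\omega_j-\omega_W)$, so

$$\sum_k\omega_ke_{k,k+1}\le2\bar D/\ell+4R.$$

Finally, part 1 of Lemma 5 and $L\le\ell$ give

$$\alpha\bar D\ge(e^{-1}-1/10)\bar H-4R\ge\bar H/4-4R.$$

Multiply (8) by $\omega_k$ and sum. Since $\ell^2\ge256\alpha\Lambda$, $\ell\ge16\Lambda$ and $\bar H\ge\gamma\Phi$,

$$\Phi(\mu K)-\Phi(\mu)\le-\frac{\bar D}2+\frac{\bar H}{16\alpha}+(\ell+4)R\le-\frac\gamma{16\alpha}\Phi(\mu)+2\ell R.$$

Initially $\Phi\le2\Lambda\gamma^{-1}\sum_kk\omega_k\le2\Lambda\ell^2/\gamma$. After the remaining $n=\lfloor s/2\rfloor$ steps, therefore,

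$$H_1\le e\,\Phi\le\frac C\gamma\Big(\Lambda\ell^2e^{-\gamma n/(16\alpha)}+\alpha\ell R\Big)\le\frac{C\ell^5}\gamma\Big(e^{-16\gamma n/\ell^2}+e^{-W/(2\ell)}\Big).$$

Apply Pinsker's inequality and add the exceptional probability from the first paragraph. This proves (7).

For the inverse polynomial decay, $\gamma\ge c_\delta W^{-(1+\delta)}$ for every $T$. Take $W=\lceil A\ell\log(\ell/\epsilon)\rceil$ and $s=\lceil\ell W/\gamma\rceil$. If $A$ is large enough in terms of $\delta$, the right side of (7) is less than $\epsilon$. Moreover $s\le C_\delta\ell W^{2+\delta}$. ■

In practice the algorithm reports an average over its samples. That average converges at the usual Monte Carlo rate, uniformly in $T$.

**Corollary 1** *Use the inverse polynomial decay, and let $F$ take values in $[0,1]$. From any starting trajectory, the average of $F(Z_1)$ over $n$ steps estimates $\pi_1(F)$ with mean squared error at most $C_\delta\ell^{3+\delta}(\log\ell)^{2+\delta}/n$.*

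**Proof:** By the Markov property, the expected product of two values of $F(Z_1)-\pi_1(F)$ taken $s$ steps apart is at most $\Delta_m^s$. So the mean squared error is at most $\frac2n\sum_{s\ge0}\Delta_m^s=\frac2n\int_0^1\tau_m(\epsilon)\,d\epsilon$. Now apply Theorem 2. ■

If the accuracy and the model parameters are known in advance, a window does better.

**Corollary 2** *Let $\epsilon\le1/2$, and let $g$ be uniform on the first $\min(W,T)$ sites.*

1. *Under (A1), $W=2\lceil\theta^{-1}\log(3/\epsilon)\rceil$ gives $\tau_m(\epsilon)\le C\theta^{-4}\Lambda^5\log^2(1/\epsilon)$.*
2. *Under (A2), $W=\lceil\sigma^{-1}\log(3/\epsilon)\rceil$ gives $\tau_m(\epsilon)\le C\sigma^{-3}\log^4(e/\sigma)\log^2(1/\epsilon)$.*

**Proof:** The sampler targets the law $\nu$ of $Z_{1:W}$ given the starting value of $Z_{W+1}$, with $\nu=\pi$ if $W\ge T$. The total variation contraction of Section 4.2, applied to the odd sites under (A1) and to all sites under (A2), gives $\|\nu_1-\pi_1\|\le\epsilon/3$.

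Except with probability $\epsilon/3$, the first $CW\log(W/\epsilon)$ steps update the whole window. The proof of part 3 of Lemma 5, with one more factor $\Gamma_W=d\nu_W/d\pi_W$ when $W<T$, then bounds the entropy relative to $\nu$ by $2W\Lambda$. By the conditional form of (5), each further step multiplies this entropy by at most $1-1/(\alpha W)$. Pinsker's inequality gives $\tau_m(\epsilon)\le C\alpha W\log(W\Lambda/\epsilon)$, which implies both claims. ■

## 5 Lower bounds

We use two small models with a parameter $p$. Both start in stationarity and have uninformative evidence, so the posterior is a stationary reversible chain.

**Two-state model**:
The states are $\pm1$, and the sign flips with probability $p$. This is the Ising chain, whose uniform dynamics were solved by Glauber [1963]. It satisfies (A3), and it satisfies (A2) with $\sigma=p/(1-p)$. Put $\beta=3$.

**Three-state model**:
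The states are $-1,0,1$. From any state, the next state is 0 with probability $p$. Otherwise a nonzero state is repeated, and 0 is followed by a uniform sign. This is a version of the Widom–Rowlinson lattice gas. The zeros occur independently, and $p_k(0|a,b)\ge p/2$ for all $a,b$. So for small $p$ it satisfies (A1) with $\theta=p/2$ and $B=1/p$. Put $\beta=4$.

**Theorem 3** *Let $p$ and $\epsilon$ be smaller than a suitable absolute constant. There is an integer $k_0\ge c\,p^{-1}\log(1/\epsilon)$ such that, in either model, for every $T>2k_0$ and every distribution $g$ on the sites,*

$$\tau_m(\epsilon)\ge\frac{c\,p^{-\beta}\log^2(1/\epsilon)}{\sum_{k_0<k\le2k_0}g(k)}.$$

**Proof:** We find a slowly changing function of the past and show that it is correlated with $Z_1$. Let $n=\lceil1/p\rceil$. Let $I\subset[2,T-1]$ be an interval of $n+1$ sites with largest element $k$. Define

$$F=\sum_{j:\ j,j+1\in I}\operatorname{sgn}(Z_j+Z_{j+1}),$$

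with $\operatorname{sgn}0=0$. This function is increasing, has mean zero and satisfies $|F|\le n$. The sites of $I$ are all equal and nonzero with probability at least $(1-p)^{n+1}$, so $EF^2\ge cn^2$.

Update a site $i\in I$ in equilibrium. This changes $F$ by at most 4. In the two-state model, a change requires $Z_i\ne Z_{i+1}$ before or after the update. In the three-state model, it requires two zeros among $Z_{i-1},Z_i,Z_{i+1}$ before or after the update. Hence $\operatorname{Var}_iF\le Cp^{\beta-2}$, and

$$\frac{\langle F,F-KF\rangle_\pi}{EF^2}=\frac{\sum_{i\in I}g(i)\operatorname{Var}_iF}{EF^2}\le Cp^\beta g(I)\le\frac12.$$

The kernel $K$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$. Jensen's inequality for the spectral measure of $F$ gives

$$\langle F,K^sF\rangle_\pi\ge cn^2\exp(-Csp^\beta g(I)).\tag{9}$$

All $2\times2$ minors of both transition matrices are nonnegative. Thus $p_j(\cdot|a,b)$ is stochastically increasing in $(a,b)$, and $G=K^sF$ is increasing. Also, $\pi$ and its conditionals satisfy $\pi(z\vee z')\pi(z\wedge z')\ge\pi(z)\pi(z')$. Under any such measure, increasing functions have nonnegative covariance [Fortuin *et al.*, 1971].

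We have $E[Z_1|Z_j]=\rho^{j-1}Z_j$, where $\rho$ is $1-2p$ in the first model and $1-p$ in the second. Conditioning on $Z_j$ therefore gives

$$\operatorname{Cov}(Z_1,G)\ge\rho^{j-1}\operatorname{Cov}(Z_j,G).$$

Since $t-\operatorname{sgn}t$ is nondecreasing on the integers, we also have

$$\operatorname{Cov}(\operatorname{sgn}(Z_j+Z_{j+1}),G)\le\operatorname{Cov}(Z_j+Z_{j+1},G).$$

Sum over $j$, and use reversibility and $|K^sZ_1|\le2\Delta_m^s$:

$$\langle F,K^sF\rangle_\pi\le2n\rho^{-k}\langle K^sZ_1,F\rangle_\pi\le4n^2\rho^{-k}\Delta_m^s.$$

Together with (9), this yields

$$\Delta_m^s\ge c\exp\big(-Cpk-Csp^\beta g(I)\big).\tag{10}$$

Let $M=\lfloor c_1\log(1/\epsilon)\rfloor$ and $k_0=M(n+1)$. Split $(k_0,2k_0]$ into $M$ intervals of $n+1$ sites, and let $I$ be the one of least $g$-mass. If the absolute constant $c_1$ and then $\epsilon$ are small enough, we have $M\ge1$ and $ce^{-Cpk}\ge\sqrt\epsilon$. By (10), $\Delta_m^s<\epsilon$ then forces $Csp^\beta g(I)\ge\frac12\log(1/\epsilon)$. Since $g(I)\le M^{-1}\sum_{k_0<k\le2k_0}g(k)$, the theorem follows. ■

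The denominator in Theorem 3 is at most 1. So no decay function, even one chosen with knowledge of the model, improves on Corollary 2 by more than powers of $\Lambda$ or $\log(e/\sigma)$. For a fixed summable decay the denominator tends to zero with $\epsilon$, so $\sup_T\tau_m(\epsilon)/\log^2(1/\epsilon)\to\infty$.

For the inverse polynomial decay the denominator is at most $k_0^{-\delta}$. Hence $\tau_m(\epsilon)\ge c_\delta\,p^{-(\beta+\delta)}\log^{2+\delta}(1/\epsilon)$. Combining the two-state case with Theorem 2 gives the sharp rate.

**Corollary 3** *Use the decay $g(k)\propto k^{-(1+\delta)}$. Let $\tau^*(\sigma,\epsilon)$ be the supremum of $\tau_m(\epsilon)$ over all models satisfying (A2), all $T$ and all evidence. For $\sigma$ and $\epsilon$ below an absolute constant,*

$$c_\delta\le\frac{\tau^*(\sigma,\epsilon)}{\sigma^{-(3+\delta)}\log^{2+\delta}(1/\epsilon)}\le C_\delta\log^{8+3\delta}(1/\sigma).$$

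## 6 Conclusions

We have determined the worst-case cost of decayed MCMC for strongly mixing models on general state spaces. The dependence on the accuracy is exact, and the dependence on the mixing ratio is exact up to logarithms. The inverse polynomial decay needs no knowledge of the model or of $\epsilon$. Compared with the best tuned decay, it pays a factor of about $(\sigma^{-1}\log(1/\epsilon))^\delta$.

Two questions remain open. Under the overlap condition alone, we know the exponent of $1/\theta$ for tuned decays, but for the inverse polynomial decay we have only placed it between $4+\delta$ and $3(3+\delta)/2$. We also do not know whether the logarithms in Theorem 1 are necessary.
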